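# Power-Conditional-Expected-Posterior Priors: A Short Proof of the BIC Limit and of Consistency

Claude

*Autonomous unpublished manuscript*

**Summary:** The power-conditional-expected-posterior (PCEP) prior of Fouskakis and Ntzoufras extends Zellner's $g$-prior by making its imaginary data random. Their main result is that the PCEP marginal likelihood behaves asymptotically like the BIC, and that the induced variable selection procedure is consistent. In this paper we give a short, self-contained proof. Adding two covariance matrices shows that the PCEP prior is exactly a $g$-prior with two scales, one for the reference model and one for the remaining directions. The marginal likelihood is then an explicit function of the residual sum of squares, and both conclusions follow by elementary estimates. The proof covers all baseline scales $g_0=n^k$, $k>0$, at once, and gives the exact order of the error in the BIC approximation. Conjugacy and the comparison of dispersion with the $g$-prior come from the same calculation.

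*Keywords:* Bayesian variable selection; BIC; Consistency; $g$-prior; Imaginary data; Orthogonal projections.

## 1 Introduction

Many default priors for Bayesian variable selection are built from imaginary observations. Examples are the $g$-prior (Zellner 1986), the expected-posterior prior (Pérez & Berger 2002) and the power-expected-posterior (PEP) prior (Fouskakis, Ntzoufras & Draper 2015). Fouskakis & Ntzoufras (2016), henceforth FN, applied the PEP construction conditionally on the error variance, with a $g$-prior as baseline, and obtained the PCEP prior. Their main result, in their Section 5, is that its marginal likelihood has the limiting behaviour of the BIC (Schwarz 1978) and leads to consistent model selection. Section and equation numbers of FN refer throughout to the 2013 arXiv version.

The argument of FN starts from a formula for the prior covariance that contains nested matrix inverses. It applies the matrix determinant lemma several times, and Woodbury's identity. It then approximates the resulting matrix expressions, without error bounds, and appeals to the consistency of the BIC. Fouskakis, Ntzoufras & Perrakis (2020) take the same route for two variants of the prior. We know of no other proof.

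The closest work in spirit is Fouskakis & Ntzoufras (2022). They treat a different prior, the unconditional PEP prior with an improper baseline, and represent it as a beta mixture of $g$-priors by means of Kummer's function. They also note that its variance is close to that of a $g$-prior with $g$ equal to twice the power parameter.

In this article we treat the PCEP prior as a sampling scheme and compute the covariance of the linear predictor, instead of the precision of the coefficients. This takes one line, equation (3), and the result is already diagonalized. It replaces all the determinant and inversion calculations. The later steps are standard: expressing a $g$-prior marginal likelihood through residual sums of squares, and treating overfitted and underfitted models separately (Nishii 1984; Fernández, Ley & Steel 2001; Liang et al. 2008). We give them in full, so neither a result of FN nor a consistency theorem is assumed.

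Section 2 describes the sampling scheme, and Section 3 derives the prior and the marginal likelihood. Section 4 states and proves the main result. Section 5 compares the prior with Zellner's, and Section 6 closes with a short discussion.

## 2 Random imaginary data as a sampling scheme

Let $\mathcal M$ be a fixed finite collection of regression models, each defined by a subset of the covariates. Under $m_\ell\in\mathcal M$,

$$
\boldsymbol y\mid\boldsymbol\beta_\ell,\sigma^2\sim N_n(X_\ell\boldsymbol\beta_\ell,\ \sigma^2I_n),\tag{1}
$$

where $X_\ell$ has full column rank $d_\ell<n$. Every model contains the reference model $m_0$, which by default is the constant model. We write

$$
H_\ell=X_\ell(X_\ell^TX_\ell)^{-1}X_\ell^T,\qquad RSS_\ell=\boldsymbol y^T(I_n-H_\ell)\boldsymbol y .
$$

Nesting gives $H_\ell H_0=H_0H_\ell=H_0$. Stars mark the corresponding objects for an imaginary sample $\boldsymbol y^*$ of size $n^*$, whose design matrices also have full column rank.

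The PCEP prior takes $\sigma^2\sim IG(a,b)$. Given $\sigma^2$, it is built from

- the baseline prior $\boldsymbol\beta_\ell\sim N\big(\boldsymbol 0,\ g_0\sigma^2(X_\ell^{*T}X_\ell^*)^{-1}\big)$, and
- the normalized power-likelihood $\boldsymbol y^*\mid\boldsymbol\beta_\ell\sim N(X_\ell^*\boldsymbol\beta_\ell,\ \delta\sigma^2I_{n^*})$.

It is defined as the posterior of $\boldsymbol\beta_\ell$ given $\boldsymbol y^*$, averaged over the prior predictive distribution of $\boldsymbol y^*$ under $m_0$. With $w=g_0/(g_0+\delta)$, it is therefore the distribution, given $\sigma^2$, of

$$
\boldsymbol\beta_\ell=w\,(X_\ell^{*T}X_\ell^*)^{-1}X_\ell^{*T}\boldsymbol y^*+\boldsymbol u,\tag{2}
$$

where

$$
\boldsymbol y^*\sim N\big(\boldsymbol 0,\ \sigma^2(\delta I_{n^*}+g_0H_0^*)\big)
\quad\text{and}\quad
\boldsymbol u\sim N\big(\boldsymbol 0,\ w\delta\sigma^2(X_\ell^{*T}X_\ell^*)^{-1}\big)
$$

are independent. This is the usual normal updating, recalled in Appendix A.

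## 3 The PCEP $g$-prior in projection form

### 3.1 Prior distribution

By (2), $\boldsymbol\beta_\ell\mid\sigma^2\sim N(\boldsymbol 0,\sigma^2V_\ell)$ for a positive definite matrix $V_\ell$ that does not involve $\sigma^2$. Hence the PCEP prior is a conjugate normal-inverse gamma prior.

Multiplying (2) by $X_\ell^*$ gives $X_\ell^*\boldsymbol\beta_\ell=wH_\ell^*\boldsymbol y^*+X_\ell^*\boldsymbol u$. Adding the covariances of the two terms, we obtain

$$
X_\ell^*V_\ell X_\ell^{*T}=w^2(\delta H_\ell^*+g_0H_0^*)+w\delta H_\ell^*=g_0H_0^*+g\,(H_\ell^*-H_0^*),\tag{3}
$$

where

$$
g=\delta w(1+w)=(1-w^2)\,g_0 .\tag{4}
$$

The two forms of $g$ agree because $\delta w=(1-w)g_0$. Thus the prior has scale $g_0$ on the column space of the reference model, and scale $g<g_0$ on the remaining directions of $m_\ell$.

### 3.2 Marginal likelihood

Following FN, take $n^*=n$ and $X_\ell^*=X_\ell$. By (1) and (3), $\boldsymbol y\mid\sigma^2,m_\ell\sim N_n(\boldsymbol 0,\sigma^2\Omega_\ell)$ with

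$$
\Omega_\ell=(1+g_0)H_0+(1+g)(H_\ell-H_0)+(I_n-H_\ell).\tag{5}
$$

The three projections in (5) are mutually orthogonal and sum to $I_n$. Therefore

$$
|\Omega_\ell|=(1+g_0)^{d_0}(1+g)^{d_\ell-d_0},\qquad
\boldsymbol y^T\Omega_\ell^{-1}\boldsymbol y=\frac{\boldsymbol y^TH_0\boldsymbol y}{1+g_0}+\frac{RSS_0-RSS_\ell}{1+g}+RSS_\ell .\tag{6}
$$

Integrating out $\sigma^2$ is a gamma integral. It gives the marginal likelihood

$$
f(\boldsymbol y\mid m_\ell)\propto|\Omega_\ell|^{-1/2}\big(2b+\boldsymbol y^T\Omega_\ell^{-1}\boldsymbol y\big)^{-(n/2+a)},
$$

with the same constant for all models. In (6), $RSS_\ell$ has total coefficient $g/(1+g)$. Factoring this out yields the exact formula

$$
-2\log f(\boldsymbol y\mid m_\ell)=C+d_\ell\log(1+g)+(n+2a)\log\frac{RSS_\ell+r}{n},\tag{7}
$$

in which neither $C$ nor $r$ depends on $\ell$. Explicitly,

$$
0\le r=\frac{RSS_0}{g}+\frac{1+g}{g}\left(2b+\frac{\boldsymbol y^TH_0\boldsymbol y}{1+g_0}\right)\le 2b+\frac{2b+\|\boldsymbol y\|^2}{g}.\tag{8}
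$$

The upper bound uses $g\le g_0$ and $RSS_0+\boldsymbol y^TH_0\boldsymbol y=\|\boldsymbol y\|^2$.

### 3.3 Choice of the prior parameters

FN keep $a$ and $b$ fixed and take $\delta=n$ and $g_0=n^k$ with $k>0$. Their default is $k=2$. As $n\to\infty$, $w$ tends to $1$, $1/2$ or $0$ according as $k>1$, $k=1$ or $k<1$. With $\kappa=\min(k,1)$, equation (4) gives

$$
\frac{g}{n^{\kappa}}\longrightarrow c_k=
\begin{cases}2,&k>1,\\ 3/4,&k=1,\\ 1,&0<k<1.\end{cases}\tag{9}
$$

## 4 Limiting behaviour of the marginal likelihood

### 4.1 The BIC limit and consistency

We regard the covariates as non-random and suppose that $\boldsymbol y=\boldsymbol\mu+\boldsymbol\varepsilon$. The errors are independent and identically distributed with mean zero and variance $\tau^2\in(0,\infty)$; they need not be normal. Put

$$
\Delta_\ell=\|(I_n-H_\ell)\boldsymbol\mu\|^2,\qquad BIC_\ell=n\log(RSS_\ell/n)+d_\ell\log n .
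$$

We use two conditions.

- **(A1)** $\|\boldsymbol\mu\|^2=O(n)$.
- **(A2)** $\boldsymbol\mu=X_t\boldsymbol\beta_t$ for some $m_t\in\mathcal M$, and $\Delta_\ell/\log n\to\infty$ for every $m_\ell$ that does not contain $m_t$.

For consistency, FN invoke the assumption of Fernández et al. (2001), which is also equation (22) of Liang et al. (2008). In that setting the covariates are centred, the true coefficients are fixed, $m_0$ is the constant model, and

$$
\Delta_\ell/n\to\lambda_\ell\in(0,\infty)\quad\text{for every $m_\ell$ that does not contain $m_t$.}\tag{10}
$$

This implies (A2). It also implies (A1), because $\|\boldsymbol\mu\|^2=n\alpha^2+\Delta_0$, where $\alpha$ is the true intercept.

**Theorem.** *Let $X_\ell^*=X_\ell$, $\delta=n$ and $g_0=n^k$, with $k>0$, $a$ and $b$ fixed. Put $\kappa=\min(k,1)$.*

*(i) Under (A1), for every $m_\ell\in\mathcal M$,*

$$
-2\log f(\boldsymbol y\mid m_\ell)=C+BIC_\ell+O_p(n^{1-\kappa}),\tag{11}
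$$

*where $C$ does not depend on the model. The error is $o_p(n)$ for every $k>0$. It is $O_p(1)$ for every $k\ge1$, including the default $k=2$.*

*(ii) Under (A1) and (A2), with fixed positive prior model probabilities, $\pi(m_t\mid\boldsymbol y)\to1$ in probability for every $k>0$.*

*Proof.* Expanding the square,

$$
\begin{aligned}
RSS_\ell&=\|\boldsymbol\varepsilon\|^2+\Delta_\ell+2\boldsymbol\varepsilon^T(I_n-H_\ell)\boldsymbol\mu-\boldsymbol\varepsilon^TH_\ell\boldsymbol\varepsilon\\
&=\|\boldsymbol\varepsilon\|^2+\Delta_\ell+O_p\big(1+\sqrt{\Delta_\ell}\big),
\end{aligned}\tag{12}
$$

since the cross term has mean zero and variance $4\tau^2\Delta_\ell$, while $\boldsymbol\varepsilon^TH_\ell\boldsymbol\varepsilon\ge0$ has mean $\tau^2d_\ell$. By (A1), $\Delta_\ell\le\|\boldsymbol\mu\|^2=O(n)$. The law of large numbers then gives

$$
RSS_\ell/n=\tau^2+\Delta_\ell/n+o_p(1),
$$

which is bounded away from zero and infinity in probability. Also $\|\boldsymbol y\|^2=O_p(n)$, so (8) and (9) give $r=O_p(n^{1-\kappa})=o_p(n)$.

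(i) By (7), the error in (11) equals

$$
E_\ell=d_\ell\log\frac{1+g}{n}+2a\log\frac{RSS_\ell}{n}+(n+2a)\log\Big(1+\frac{r}{RSS_\ell}\Big).\tag{13}
$$

The first term is $-d_\ell\log n^{1-\kappa}+O(1)$ by (9). The second is $O_p(1)$. The third lies between $0$ and $(n+2a)r/RSS_\ell$. Each is therefore $O_p(n^{1-\kappa})$.

(ii) Let $\ell\ne t$ and $B_{t\ell}=f(\boldsymbol y\mid m_t)/f(\boldsymbol y\mid m_\ell)$. By (7) and the mean value theorem for the logarithm,

$$
2\log B_{t\ell}=(d_\ell-d_t)\log(1+g)+\frac{RSS_\ell-RSS_t}{s_\ell},\tag{14}
$$

where $s_\ell$ lies between $(RSS_\ell+r)/(n+2a)$ and $(RSS_t+r)/(n+2a)$. Thus $s_\ell$ is bounded away from zero and infinity in probability. Since $\Delta_t=0$, equation (12) gives

$$
RSS_\ell-RSS_t=\Delta_\ell+O_p\big(1+\sqrt{\Delta_\ell}\big).
$$

If $m_\ell$ contains $m_t$, then $d_\ell>d_t$ and $\Delta_\ell=0$. The first term of (14) tends to infinity and the second is $O_p(1)$.

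Otherwise, the first term is $O(\log n)$ and the second is $\Delta_\ell\{1+o_p(1)\}/s_\ell$, which dominates it by (A2).

In both cases $B_{t\ell}\to\infty$ in probability. As $\mathcal M$ is finite, $\pi(m_t\mid\boldsymbol y)\to1$ in probability. $\square$

### 4.2 Accuracy of the approximation

The remarks below are not needed for the theorem. They show that its error term cannot be improved. Under (A1) and (A2), if $m_\ell$ strictly contains $m_t$, then

$$
2\log B_{t\ell}=BIC_\ell-BIC_t+(d_\ell-d_t)\big\{\log c_k-(1-\kappa)\log n\big\}+o_p(1);\tag{15}
$$

the derivation is in Appendix B.

For $k\ge1$ we have $c_k\neq1$, so the $O_p(1)$ error in (11) cannot be replaced by $o_p(1)$. In particular, the default prior charges $\log2$ more than the BIC for each superfluous coefficient. This constant is lost in equation (17) of FN, where $|\Omega_\ell|$ is approximated by $(n+1)^{d_\ell}$. By (6), the default values give $|\Omega_\ell|\sim2^{d_\ell-1}n^{d_\ell+1}$.

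For $0<k<1$, FN describe the penalty $k\log n$ as becoming equivalent to that of the BIC. The two penalties have the same order, and both parts of the theorem hold. A literal equivalence does not hold, because (15) gives

$$
\frac{2\log B_{t\ell}}{BIC_\ell-BIC_t}\longrightarrow k\quad\text{in probability.}
$$

Appendix B also shows that the order $n^{1-k}$ in (11) is attained in this range.

## 5 Comparison with Zellner's $g$-prior

FN explain the parsimony of their procedure by the volume of $V_\ell$, which they find by a further determinant calculation. It can be read from (3), for any imaginary design. The eigenvalues of the nonsingular matrix $V_\ell X_\ell^{*T}X_\ell^*$ are the nonzero eigenvalues of $X_\ell^*V_\ell X_\ell^{*T}$. These are $g_0$, with multiplicity $d_0$, and $g$, with multiplicity $d_\ell-d_0$. Hence

$$
|V_\ell|=g_0^{d_0}\,[\delta w(1+w)]^{d_\ell-d_0}\,|X_\ell^{*T}X_\ell^*|^{-1},
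$$

which is equation (19) of FN. The number $g$ thus already appears in their work, as a factor of this determinant.

For the default choices $X_\ell^*=X_\ell$, $\delta=n$ and $g_0=n^2$, and for every $n\ge2$,

$$
g_0-n>g-n=\frac{n(n^2-n-1)}{(n+1)^2}>0 .
$$

By (3),

$$
X_\ell\big\{V_\ell-n(X_\ell^TX_\ell)^{-1}\big\}X_\ell^T=(g_0-n)H_0+(g-n)(H_\ell-H_0).
$$

The right-hand side is positive definite on the column space of $X_\ell$, so $V_\ell-n(X_\ell^TX_\ell)^{-1}$ is positive definite. The PCEP prior is therefore more dispersed than the unit-information $g$-prior in every direction. This contains the inequality between volumes proved by FN. Their finite-sample comparisons of posterior model probabilities are numerical, and we do not revisit them.

## 6 Discussion

Averaging over imaginary data from the reference model has a simple effect on the baseline $g$-prior. It leaves the scale $g_0$ unchanged on the reference model and multiplies it by $1-w^2$ in the remaining directions. With centred covariates and the constant reference model, the result has the form of a block $g$-prior (Som, Hans & MacEachern 2014), with the intercept as one block and the slopes as the other. Under the default parameters the slopes receive exactly Zellner's prior, with $g=n^2(2n+1)/(n+1)^2\sim2n$.

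The proof of the theorem uses only the form (5), the inequality $g\le g_0$, and the fact that $g/n^\kappa$ has a finite positive limit. It also applies when $a=b=0$, that is, when $\pi(\sigma^2)\propto\sigma^{-2}$. It therefore covers both variants studied by Fouskakis et al. (2020). Their diffuse-reference prior coincides with the PCEP prior given $\sigma^2$. Their concentrated-reference prior replaces $\delta I_{n^*}$ by $I_{n^*}$ in the covariance of $\boldsymbol y^*$. Then (3) holds with $g=w(w+\delta)$ and with $g+w^2g_0$ as the scale on the reference model, and the proof is otherwise unchanged.

## References

Fernández, C., Ley, E. & Steel, M. F. J. (2001), 'Benchmark priors for Bayesian model averaging', *Journal of Econometrics* **100**, 381–427.

Fouskakis, D. & Ntzoufras, I. (2016), 'Power-conditional-expected priors: using $g$-priors with random imaginary data for variable selection', *Journal of Computational and Graphical Statistics* **25**, 647–664. arXiv:1307.2449 (2013).

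Fouskakis, D. & Ntzoufras, I. (2022), 'Power-expected-posterior priors as mixtures of $g$-priors in normal linear models', *Bayesian Analysis* **17**, 1073–1099. arXiv:2002.05782.

Fouskakis, D., Ntzoufras, I. & Draper, D. (2015), 'Power-expected-posterior priors for variable selection in Gaussian linear models', *Bayesian Analysis* **10**, 75–107.

Fouskakis, D., Ntzoufras, I. & Perrakis, K. (2020), 'Variations of power-expected-posterior priors in normal regression models', *Computational Statistics & Data Analysis* **143**, 106836. arXiv:1609.06926.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. & Berger, J. O. (2008), 'Mixtures of $g$ priors for Bayesian variable selection', *Journal of the American Statistical Association* **103**, 410–423.

Nishii, R. (1984), 'Asymptotic properties of criteria for selection of variables in multiple regression', *Annals of Statistics* **12**, 758–765.

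Pérez, J. M. & Berger, J. O. (2002), 'Expected-posterior prior distributions for model selection', *Biometrika* **89**, 491–511.

Schwarz, G. (1978), 'Estimating the dimension of a model', *Annals of Statistics* **6**, 461–464.

Som, A., Hans, C. M. & MacEachern, S. N. (2014), 'Block hyper-$g$ priors in Bayesian regression', arXiv:1406.6419.

Zellner, A. (1986), On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions, *in* P. Goel & A. Zellner, eds, 'Bayesian Inference and Decision Techniques: Essays in Honor of Bruno de Finetti', North-Holland, Amsterdam, pp. 233–243.

## Appendix

### A Derivation of the sampling scheme (2)

Condition on $\sigma^2$. Under $m_0$, the vector $\boldsymbol y^*$ is the sum of $X_0^*\boldsymbol\beta_0\sim N(\boldsymbol 0,g_0\sigma^2H_0^*)$ and an independent $N(\boldsymbol 0,\delta\sigma^2I_{n^*})$ error. This gives its stated distribution.

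Under $m_\ell$, since $\delta^{-1}+g_0^{-1}=(w\delta)^{-1}$, the posterior density of $\boldsymbol\beta_\ell$ given $\boldsymbol y^*$ is proportional to

$$
\exp\left\{-\frac{\boldsymbol\beta_\ell^TX_\ell^{*T}X_\ell^*\boldsymbol\beta_\ell-2w\,\boldsymbol\beta_\ell^TX_\ell^{*T}\boldsymbol y^*}{2w\delta\sigma^2}\right\}.
$$

This is normal with mean $w(X_\ell^{*T}X_\ell^*)^{-1}X_\ell^{*T}\boldsymbol y^*$ and covariance $w\delta\sigma^2(X_\ell^{*T}X_\ell^*)^{-1}$. The covariance does not involve $\boldsymbol y^*$, so the deviation $\boldsymbol u$ from the mean is independent of $\boldsymbol y^*$. $\square$

### B Derivations for Section 4.2

**Derivation of equation (15).** Here $\Delta_\ell=\Delta_t=0$. Hence $RSS_\ell-RSS_t=O_p(1)$, and $RSS_\ell/n$, $RSS_t/n$ and $s_\ell$ all tend to $\tau^2$ in probability. The last term of (14) is therefore $(RSS_\ell-RSS_t)/\tau^2+o_p(1)$. By the mean value theorem, so is $n\log(RSS_\ell/RSS_t)$. Subtracting,

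$$
2\log B_{t\ell}-(BIC_\ell-BIC_t)=(d_\ell-d_t)\log\frac{1+g}{n}+o_p(1),
$$

and (9) gives (15). The same estimates give $BIC_\ell-BIC_t=(d_\ell-d_t)\log n+O_p(1)$, from which the stated limit of the ratio follows. $\square$

**Order of the error for $0<k<1$.** Assume (A1) and (10), and let $m_\ell$ be a model that does not contain $m_t$. Since $RSS_0/g\le r=O_p(n^{1-k})$, the ratio $r/n^{1-k}$ is bounded away from zero and infinity in probability. The first two terms of (13) are then $o_p(r)$, while $r/RSS_\ell$ and $r/RSS_t$ tend to zero in probability. It follows that

$$
\frac{E_t-E_\ell}{r}\longrightarrow\frac1{\tau^2}-\frac1{\tau^2+\lambda_\ell}>0\quad\text{in probability.}
$$

The errors of the two models thus differ by a quantity of exact order $n^{1-k}$, which no choice of the common term $C$ can remove. $\square$
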